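# An elementary proof of exact sampling for the Ising model at all temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ullrich showed that coupling from the past, combined with planar duality, samples the Ising model on the square lattice exactly and in polynomial expected time at every temperature. His proof rests on the mixing theorems of Martinelli and Olivieri and of Lubetzky and Sly. We give a self-contained proof that uses neither. One entropy inequality for two overlapping rectangles reduces both the high temperature case and the critical case to the spectral gap of the zero-field transfer matrix, which we bound by linear algebra. For $N$ vertices the resulting expected time is $O(N\log N)$ away from the critical point and less than $N^{10.13}\log N$ at it.

## 1. Introduction

This article gives a short proof of the main theorem of Ullrich [Ul]. The theorem concerns Algorithm 2 of Section 8, which runs coupling from the past [PW] on the square lattice or, at low temperatures, on its dual. As in [Ul], time is counted in steps of the heat bath dynamics.

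**Theorem 12.** *Let $G_L$ be the square lattice with $N=L^2$ vertices, $L\ge2$. The output of Algorithm 2 has exactly the law $\pi_\beta^{G_L}$, and its expected running time is less than*

- *$c_\beta\,N\log N$ for $\beta\ne\beta_c=\log(1+\sqrt2)$ and some $c_\beta>0$,*
- *$N^{C_0}\log N$ for $\beta=\beta_c$, where $C_0=2+\log_{3/2}27<10.13$.*

*Moreover, $C_0$ is smaller than the constant $C$ in (3).*

In particular, the bounds $c_\beta N(\log N)^2$ and $16N^C\log N$ of [Ul] hold. (For $L=1$ all these expressions vanish, so that case has to be excluded.)

The work behind the proof in [Ul] lies in two quoted theorems. At high temperatures it quotes [MO], whose spatial mixing hypothesis comes from sharpness of the phase transition [ABF] and from [MOS]. Later approaches [DSS, BD] use a correlation inequality of Ding, Song and Sun, again together with sharpness. At $\beta_c$ it quotes [LS], which couples conditioned random cluster measures and needs the crossing estimates that [DHN] obtain by discrete complex analysis.

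We replace all of this by three steps, common to both regimes.

1. The dependence between the two ends of a rectangle is bounded by a single zero-field number $J$, whatever the boundary condition (Section 3).
2. The number $J$ is bounded through the second eigenvalue of the transfer matrix (Section 4).
3. Cutting a rectangle in two costs a factor $(1+e^{2J})/2$ in relative entropy, and we cut until single vertices remain (Section 5).

Only textbook facts are quoted: the FKG, Griffiths and Pinsker inequalities, the Perron–Frobenius theorem and Euler's formula.

Most ingredients have a history. Lemma 4 is the inequality of [DSS], for which we give a new short proof. The original proof also mixes two extreme values of a coupling, and [ABBD, Ho] treat continuous spins by parabolic maximum principles. Its application to two contracted sets, as in Lemma 5, appears in [BCS, Lemma 4.2]. Lemma 6 combines Birkhoff's contraction [Bi] with the fixed point argument of [GHT]; see [DF, Section 6] for a related entropy bound. The algebra in Section 4 is Kaufman's [Ka], and the spectrum for free boundaries is known exactly [Ab]. The recursion over rectangles follows [Ma, LS] and, for entropy, [Ce, CP]. Propositions 9 and 10 are standard arguments from [PW, ES, Ul], and the order $N\log N$ also follows from known results. What I have not found elsewhere is the proof of Lemma 4 and the derivation of critical mixing, with a numerical exponent, from the transfer matrix.

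## 2. The Ising model

Let $G=(V,E)$ be a finite multigraph with couplings $\beta_e\ge0$ and a field $h\in\mathbb R^V$. The Ising measure on $\{-1,1\}^V$ is
$$
\mu(\sigma)\ \propto\ \exp\Big(\sum_{e=uv}\beta_e\,\mathbb 1(\sigma_u=\sigma_v)+\sum_v h_v\sigma_v\Big).
$$
Fixing some spins only changes the field on the others. Conditioning the spins of a set to agree contracts that set to one vertex. We use two classical facts [FV, Chapter 3].

- **FKG.** Given the spins in a set, the law of the other spins is stochastically increasing in the given ones.
- **Griffiths.** For $h=0$, the correlation $\mathbb E\sigma_u\sigma_v$ is nondecreasing in every $\beta_e$. So deleting an edge can only lower it, and contracting an edge can only raise it.

Outside Section 3 all couplings equal $\beta$. Let $G_L$ be the grid $\{1,\dots,L\}^2$. We write $\pi_\beta^{G_L}$ for its measure with $h=0$, and $\pi_\beta^{G_L,+}$ for the measure with all surrounding spins of $\mathbb Z^2$ fixed to $1$. For $\beta>0$ the dual parameter $\beta^*=\log\coth(\beta/2)$ satisfies
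$$
(e^\beta-1)(e^{\beta^*}-1)=2,\qquad \tanh(\beta^*/2)=e^{-\beta}.\tag{1}
$$
The map $\beta\mapsto\beta^*$ is decreasing and fixes $\beta_c$.

A step of the *heat bath dynamics* resamples the spin at a uniformly random vertex, conditionally on all other spins. We measure convergence by the relative entropy $D(\nu)=\sum_\sigma\nu(\sigma)\log(\nu(\sigma)/\mu(\sigma))$. For a marginal of $\nu$, it is taken relative to the same marginal of $\mu$. For $U\subset V$ put
$$
D_U(\nu)=D(\nu)-D(\nu_{V\setminus U}).
$$
This is the entropy lost by resampling $U$. By the chain rule, it is also the $\nu$-average of the relative entropy of the conditional law on $U$ given the other spins. We aim at the *approximate tensorization* inequality [CMT]
$$
D(\nu)\ \le\ \gamma\sum_{v\in V}D_v(\nu)\qquad\text{for all probability measures }\nu.\tag{2}
$$

**Theorem 1.** *Let $\beta<\beta_c$. Then (2) holds on $G_L$, for every field, with a constant $\gamma$ that depends only on $\beta$.*

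**Theorem 2.** *Let $\beta=\beta_c$, $L\ge2$ and $\kappa=\log_{3/2}27$. Then (2) holds on $G_L$, for every field, with $\gamma=N^{\kappa+1}/80$.*

Both theorems are proved in Section 5.

**Remark 3.** The exponent in [Ul], adapted from [LS], is
$$
C=2+\log_{3/2}\frac{2}{1-p^+},\tag{3}
$$
where $p^+$ is the limiting probability of a vertical crossing for the critical random cluster model in a fully wired rectangle three times as wide as it is high. We need $p^+$ only to compare $C$ with $C_0=\kappa+2$, in Proposition 11.

## 3. Effective couplings

In this section we remove the field. For $u\ne v$, the law of $(\sigma_u,\sigma_v)$ is proportional to $\exp(J\sigma_u\sigma_v+k'\sigma_u+k\sigma_v)$ for unique $J,k,k'$. We call $J=J_h(u,v)$ the *effective coupling*. It is nonnegative by FKG. We have $\mathbb E[\sigma_v\mid\sigma_u]=\rho\,\sigma_u+\text{const}$, where
$$
\rho=\rho_h(u,v)=\frac{\operatorname{Cov}(\sigma_u,\sigma_v)}{\operatorname{Var}\sigma_u}
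=\frac{\tanh(k+J)-\tanh(k-J)}2=\frac{\sinh 2J}{\cosh2k+\cosh2J}\le\tanh J.\tag{4}
$$
Equality holds if $k=0$, and in particular if $h=0$. Note that $\rho$ does not depend on $h_u$.

**Lemma 4** ([DSS]). *For every field, $J_h(u,v)\le J_0(u,v)$.*

*Proof.* Changing $h_v$ shifts $k$ and leaves $J$ unchanged. So, for a given pair $u,v$, the claim is equivalent to $\rho_h\le\rho_0$ for all $h$.

By splitting edges into parallel ones, we may assume that every edge has $0<1-e^{-\beta_e}\le\frac12$. Within this class of graphs we use induction on the number of edges. If $u$ has no neighbor other than itself, then $\rho_h=0$. Otherwise take an edge $e=uw$ with $w\neq u$. It adds $\beta_e/2$ to $J_h(u,w)$ for every $h$, so the claim for the pair $u,w$ follows from the claim in $G-e$. Now let $v\ne w$.

With $p=1-e^{-\beta_e}$, the weight of $e$ is proportional to $1-p+p\mathbb 1(\sigma_u=\sigma_w)$. Hence
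$$
\mu=(1-q_h)\mu'+q_h\mu'',\qquad q_h=\tfrac p2\,(1+\mathbb E\sigma_u\sigma_w)\le\tfrac12,
$$
where one prime refers to deleting $e$ and two primes to contracting it. At zero field this and Griffiths' inequality give
$$
\rho_0=(1-q_0)\rho_0'+q_0\rho_0'',\qquad \rho_0'\le\rho_0''.\tag{5}
$$

Consider $\rho_h$ as a function of $h_w$. As $h_w\to\pm\infty$, the spin at $w$ freezes and $e$ becomes a field at $u$. So both limits are the same as in $G-e$, and they are at most $\rho_0'\le\rho_0$ by induction. It therefore suffices to bound $\rho_h$ at points where $\partial\rho_h/\partial h_w=0$. We may also choose $h_u$ so that $\mathbb E\sigma_u=0$. Then $\mathbb E\sigma_u\sigma_w=\rho_h(u,w)\le\rho_0(u,w)$, and so $q_h\le q_0$.

Put $r=\sigma_v-\mathbb E[\sigma_v\mid\sigma_u]$. Then $\mathbb Er=\mathbb E[r\sigma_u]=0$, and
$$
\mathbb E[r\sigma_u\sigma_w]=\tfrac12\sum_{s=\pm1}s\operatorname{Cov}(\sigma_v,\sigma_w\mid\sigma_u=s)=\frac{\partial\rho_h}{\partial h_w}=0 .
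$$
Thus $r$ has mean zero under $\mu''=\mu(\cdot\mid\sigma_u=\sigma_w)$, and hence also under $\mu'$. If $s',s''>0$ are the variances of $\sigma_u$ under $\mu',\mu''$, it follows that
$$
0=\mathbb E[r\sigma_u]=(1-q_h)\,s'(\rho_h'-\rho_h)+q_h\,s''(\rho_h''-\rho_h).
$$
From $\mathbb E\sigma_u=0$ and $q_h\le\frac12$ we get $|\mathbb E''\sigma_u|\ge|\mathbb E'\sigma_u|$, that is, $s''\le s'$. So $\rho_h=(1-t)\rho_h'+t\rho_h''$ with $0\le t\le q_h\le q_0$. The induction hypothesis and (5) now give $\rho_h\le\rho_0$. ∎

Next we pass from vertices to sets. Say that a matrix $Q$ with positive entries has *coupling at most $J$* if
$$
Q(a,b)\,Q(a',b')\le e^{4J}\,Q(a,b')\,Q(a',b)\qquad\text{for all }a,a',b,b'.
$$
This property is preserved by transposing $Q$ and by rescaling its rows and columns. For disjoint nonempty $U,U'\subset V$, let $J_h(U,U')$ be the effective coupling after each of the two sets is contracted to a vertex. Write $\operatorname{osc}f=\max f-\min f$.

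**Lemma 5.** *For every field, the joint law of $(\sigma_U,\sigma_{U'})$ has coupling at most $J_0(U,U')$.*

*Proof.* Let $F(a,b)=\log\mu(\sigma_U=a,\sigma_{U'}=b)$. For $b\ge b'$, changing $\sigma_{U'}$ from $b'$ to $b$ multiplies the weight of a configuration by an increasing function of the other spins. The conditional mean of this function given $(a,b')$ is $e^{F(a,b)-F(a,b')}$. By FKG, $F(\cdot,b)-F(\cdot,b')$ is therefore increasing.

For arbitrary $b,b'$ put $f=F(\cdot,b)-F(\cdot,b')$ and $g=F(\cdot,\mathbf 1)-F(\cdot,-\mathbf 1)$. Each of $g+f$ and $g-f$ is a sum of two increasing differences of the kind just considered. Hence
$$
2\operatorname{osc}f\le\operatorname{osc}(g+f)+\operatorname{osc}(g-f)=2\big(g(\mathbf 1)-g(-\mathbf 1)\big)=8J_h(U,U').
$$
Now apply Lemma 4. ∎

**Lemma 6.** *Let $(Y,Z)$ have a positive joint law $\mu$ with coupling at most $J$, and put $\theta=\tanh J$. Then*

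*(a) $\operatorname{osc}\mathbb E[f(Z)\mid Y]\le\theta\operatorname{osc}f$ for every function $f$;*

*(b) $D(\nu_Y)+D(\nu_Z)\le(1+\theta)D(\nu)$ for every law $\nu$ of the pair.*

*Proof.* (a) For two values of $Y$, the conditional odds of any nontrivial event for $Z$ differ by a factor of at most $e^{4J}$. By the inequality in (4), its conditional probabilities differ by at most $\theta$. So the two conditional laws have total variation distance at most $\theta$.

(b) Let $g>0$. Apply (a) to $\log g$ under the law proportional to $\mu(y,z)g(z)^t$, and integrate over $t\in[0,1]$. This gives
$$
\operatorname{osc}\log\mathbb E[g(Z)\mid Y]\le\theta\operatorname{osc}\log g .
$$
Fix $p>1+\theta$, and let $f,g\ge0$ maximize $\mathbb E[f(Y)g(Z)]$ subject to $\mathbb Ef^p=\mathbb Eg^p=1$. By the equality case of Hölder's inequality, $f^{p-1}\propto\mathbb E[g\mid Y]$ and $g^{p-1}\propto\mathbb E[f\mid Z]$. So $f$ and $g$ are positive, and
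$$
(p-1)\operatorname{osc}\log f\le\theta\operatorname{osc}\log g,\qquad (p-1)\operatorname{osc}\log g\le\theta\operatorname{osc}\log f .
$$
Hence they are constant, and the maximum is $1$. Now take $f^p=\nu_Y/\mu_Y$ and $g^p=\nu_Z/\mu_Z$. By Jensen's inequality,
$$
\frac{D(\nu_Y)+D(\nu_Z)}p-D(\nu)=\mathbb E_\nu\log\frac{fg\mu}{\nu}\le\log\mathbb E_\mu[fg]\le0 .
$$
Let $p\downarrow1+\theta$. ∎

## 4. The transfer matrix

In this section $h=0$ and $\beta>0$. Let $H_{\ell,m}$ be the grid $\{0,\dots,\ell\}\times\{1,\dots,m\}$ with its first and last columns contracted to two *terminals*. We want to bound the effective coupling $J_{\ell,m}$ of the terminals.

On functions of a column $\eta\in\{-1,1\}^m$, let $Z_j$ multiply by $\eta_j$ and let $X_j$ flip $\eta_j$. Put
$$
K=\exp\Big(\frac\beta2\sum_{j<m}Z_jZ_{j+1}\Big),\qquad W=\exp\Big(\frac{\beta^*}2\sum_{j\le m}X_j\Big).
$$
Up to constants, $K$ gives the weight of the edges within a column and, by (1), $W$ gives the weight of the edges between two columns. Let $S$ be $W^{1/2}KW^{1/2}$ divided by its largest eigenvalue. It is positive definite and has positive entries. So the eigenvalue $1$ is simple, with a positive unit eigenvector $\psi$. Denote the next eigenvalue by $e^{-\varepsilon_m}$.

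**Lemma 7.** *If $\beta<\beta_c$, then $\varepsilon_m\ge\beta^*-\beta$. If $\beta=\beta_c$, then $\varepsilon_m\le\pi/(2m+1)$.*

*Proof.* Put $\Gamma_{2j-1}=X_1\cdots X_{j-1}Z_j$ and $\Gamma_{2j}=X_j\Gamma_{2j-1}$. These $2m$ operators anticommute pairwise, satisfy $\Gamma_k^2=(-1)^{k-1}$, and generate the full matrix algebra. Left multiplication by $X_j$ exchanges $\Gamma_{2j-1}$ and $\Gamma_{2j}$. Left multiplication by $-Z_jZ_{j+1}$ exchanges $\Gamma_{2j}$ and $\Gamma_{2j+1}$. Each of these multipliers anticommutes with the pair it exchanges and commutes with every other $\Gamma_k$. For $\Gamma(x)=\sum_kx_k\Gamma_k$ we therefore have
$$
S\,\Gamma(x)\,S^{-1}=\Gamma(Mx),\qquad M=ABA.\tag{6}
$$
Here $A$ and $B$ consist of blocks $\left(\begin{smallmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{smallmatrix}\right)$. In $A$ the blocks act on the coordinates $(2j-1,2j)$, with $t=\beta^*/2$. In $B$ they act on $(2j,2j+1)$, with $t=-\beta$, and the first and last coordinates are fixed.

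*Let $\beta<\beta_c$.* As quadratic forms, $e^{-\beta}A^2\le M\le e^\beta A^2$, and $A^2$ has the eigenvalues $e^{\pm\beta^*}$. By the min-max principle, each eigenvalue $\lambda_k$ of $M$ is at most $e^{\beta-\beta^*}$ or at least $e^{\beta^*-\beta}$. By (6), an eigenbasis of $M$ gives generators $\Phi_k$ of the matrix algebra with $S\Phi_k=\lambda_k\Phi_kS$. In particular $\Phi_k\psi=0$ if $\lambda_k>1$.

The vectors $\Phi_{k_1}\cdots\Phi_{k_r}\psi$, $r\ge0$, span the whole space. Since anticommutators are scalars, a factor with $\lambda_k>1$ can be moved to the right at the cost of shorter products. So the products without such factors already span. For $r\ge1$ each of them is zero or an eigenvector of $S$ with eigenvalue at most $e^{\beta-\beta^*}$.

*Let $\beta=\beta_c$.* Take a unit vector $y=(z_1,0,z_2,0,\dots,z_m,0)$. Then $\Phi=\Gamma(y)$ is symmetric, $\Phi^2=1$, and $\Phi$ anticommutes with the global spin flip, which fixes $\psi$. So $\Phi\psi$ is a unit vector orthogonal to $\psi$. Using $S\psi=\psi$ and (6), we get
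$$
2\cosh\varepsilon_m\le\langle\Phi\psi,(S+S^{-1})\Phi\psi\rangle
=\big\langle\psi,\big(\Gamma(y)\Gamma(My)+\Gamma(My)\Gamma(y)\big)\psi\big\rangle=2\langle y,My\rangle .
$$
Now $\cosh\beta=\sqrt2$ and $\sinh\beta=1$. The vector $x=Ay$ has entries $x_{2j-1}=z_j\cosh\frac\beta2$ and $x_{2j}=z_j\sinh\frac\beta2$. Hence
$$
\langle y,My\rangle=\sqrt2\,|x|^2-(\sqrt2-1)(x_1^2+x_{2m}^2)-2\sum_{j<m}x_{2j}x_{2j+1}
\le2-\tfrac12z_1^2-\sum_{j<m}z_jz_{j+1}.
$$
Choose $z_j\propto\cos((j-\frac12)\alpha)$ with $\alpha=\pi/(2m+1)$. Then $z_0=z_1$, $z_{m+1}=0$ and $z_{j-1}+z_{j+1}=2z_j\cos\alpha$. Multiplying the last identity by $z_j$ and summing shows that the bound above equals $2-\cos\alpha$. Thus $\cosh\varepsilon_m\le2-\cos\alpha\le\cosh\alpha$. ∎

**Proposition 8.** *Let $\ell,m\ge1$.*

*(a) If $\beta<\beta_c$, then $J_{\ell,m}\le m^2\operatorname{artanh}e^{-(\beta^*-\beta)\ell}$.*

*(b) If $\beta=\beta_c$, then $2J_{\ell,m}\le\pi m/(2\ell+1)$ and $e^{2J_{m,m}}=1+\sqrt2$.*

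*Proof.* In the infinite strip $\mathbb Z\times\{1,\dots,m\}$, the columns form a stationary reversible Markov chain. Its transition matrix $Q$ is a multiple of a diagonal conjugate of $KW$, and it has the same spectrum as $S$. In particular, two spins that are $\ell$ columns apart have correlation at most $e^{-\ell\varepsilon_m}$.

(a) Let $F$ be as in Lemma 5, for the two end columns of the grid. Let $a_i$ be the column whose first $i$ spins are $1$ and whose other spins are $-1$. Then
$$
4J_{\ell,m}=\sum_{i,j=1}^m\big[F(a_i,a_j)-F(a_{i-1},a_j)-F(a_i,a_{j-1})+F(a_{i-1},a_{j-1})\big].
$$
Each term is four times the effective coupling of $(0,i)$ and $(\ell,j)$ in a subgraph of the strip, with some field. By Lemma 4 and Griffiths' inequality, it is at most $4\operatorname{artanh}e^{-\ell\varepsilon_m}$. Now use Lemma 7.

(b) Up to rescaling rows and columns, $Q^\ell$ is the joint law of the end columns of the grid. By Lemma 5 it has coupling at most $J_{\ell,m}$. Lemma 6(a), applied to a second eigenfunction of $Q$, gives $e^{-\ell\varepsilon_m}\le\tanh J_{\ell,m}$. Kramers–Wannier duality [KW] turns this lower bound into an upper bound, because
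$$
e^{-2J_{\ell,m}}=\tanh J_{m,\ell}.\tag{7}
$$
Indeed, (7) gives $2J_{\ell,m}\le m\varepsilon_\ell\le\pi m/(2\ell+1)$, and for $\ell=m$ it gives $e^{2J_{m,m}}=1+\sqrt2$.

To prove (7), discard the loops of $H_{\ell,m}$. Place a dual vertex in each bounded face, one above the graph and one below it. The resulting dual graph is $H_{m,\ell}$. The edges with unequal spins correspond to a set $\xi$ of dual edges with even degree at every non-terminal. Each such set comes from two configurations, and its terminal degrees are odd exactly when the two primal terminals disagree. So $e^{-2J_{\ell,m}}$ is the sum of $e^{-\beta|\xi|}$ over the odd sets divided by the sum over the even sets. Expanding $\prod_{xy}(1+e^{-\beta}\sigma_x\sigma_y)$ and using (1), we see that this ratio is the correlation of the terminals of $H_{m,\ell}$ at $\beta^*=\beta_c$. ∎

## 5. Rapid mixing

We now prove the two theorems of Section 2. Write $D_U$ for $D_U(\nu)$. Let $R\subset G_L$ be a rectangle with $m$ rows. Cover it by a left part $R_1\ne R$ and a right part $R_2\ne R$ that share $\ell-1\ge0$ columns. Then
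$$
D_R\ \le\ \frac{1+e^{2J_{\ell,m}}}2\,\big(D_{R_1}+D_{R_2}\big).\tag{8}
$$
To see this, condition on the spins outside $R$. This only changes the field, so we may assume $R=V$ and average afterwards. Contracting $R\setminus R_1$ and $R\setminus R_2$ gives $H_{\ell,m}$. Put $\theta=\tanh J_{\ell,m}$. Since passing to a marginal cannot increase $D$, Lemmas 5 and 6(b) give
$$
D_{R_1}+D_{R_2}=2D(\nu)-D(\nu_{R\setminus R_1})-D(\nu_{R\setminus R_2})\ge(1-\theta)D(\nu),
$$
which is (8). The same inequality holds with rows and columns exchanged.

*Proof of Theorem 1.* For real $a,b\ge1$, let $\gamma(a,b)$ be the least constant such that $D_R\le\gamma(a,b)\sum_{v\in R}D_v$ for all $L,h,\nu$ and all rectangles with at most $a$ columns and $b$ rows. It is finite by repeated use of (8) with $\ell=1$.

Let $a\ge12$ and $b\le a$, and let $R$ be such a rectangle with more than $2a/3$ columns, numbered from $1$. Put $\ell=\lfloor\sqrt a/2\rfloor$ and $t_i=\lceil a/3\rceil+i\ell$, so that $a/3\le t_i\le2a/3$ for $0\le i\le\ell$. For $i=1,\dots,\ell$, apply (8) with the columns before $t_i$ as $R_1$ and the columns after $t_{i-1}$ as $R_2$. Both parts have at most $2a/3$ columns, and the $\ell$ overlaps are disjoint. Averaging over $i$ gives
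$$
\gamma(a,b)\le\Big(1+\frac1\ell\Big)\max_{m\le a}e^{2J_{\ell,m}}\;\gamma(2a/3,b)\le\big(1+c\,a^{-1/2}\big)\,\gamma(2a/3,b),
$$
with $c=c(\beta)$, by Proposition 8(a). (For $\beta=0$ we have $J_{\ell,m}=0$.) Doing this in both directions yields
$$
\gamma(a,a)\le\big(1+c\,a^{-1/2}\big)^2\,\gamma(2a/3,2a/3).
$$
These factors have a convergent product along $a=12(3/2)^k$, so $\gamma(a,a)$ is bounded. ∎

*Proof of Theorem 2.* Cover an interval $I$ of $a\ge2$ integers by its first and its last $a'=\lfloor2a/3\rfloor$ points, and call these intervals $I_1$ and $I_2$. They share $\ell-1$ points, where $\ell=2a'-a+1\ge(a-1)/3$. Thus $2\ell+1\ge2a/3$, and Proposition 8(b) gives $2J_{\ell,m}\le3\pi m/(2a)$.

To keep track of the overlaps, let $d_I(x)$ be the distance from $x$ to $\mathbb Z\setminus I$. Then
$$
d_{I_1}+d_{I_2}\le d_I .\tag{9}
$$
This is clear outside the overlap. On the overlap the left side is at most $\ell$, and the right side is at least $a-a'+1\ge\ell$.

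Split a square of side $a$ into four squares of side $a'$, using (8) first with $m=a$ and then with $m=a'$. The total factor is at most
$$
\tfrac14\,(1+e^{3\pi/2})(1+e^{\pi})<678<27^2 .
$$
By (9) and induction, every square $I\times I'$ of side $a$ satisfies
$$
D_{I\times I'}\le27^{2k}\sum_{x\in I,\ y\in I'}d_I(x)\,d_{I'}(y)\,D_{(x,y)},
$$
where $k$ is the number of steps $a\mapsto a'$ needed to reach $1$. Take $a=L$. The last step is $2\mapsto1$, so $L\ge2(3/2)^{k-1}$. Since $\kappa>8$, we get $27^{2k}\le729\,(N/4)^\kappa\le N^\kappa/80$. Finally, $d_I(x)d_{I'}(y)\le N$. ∎

## 6. Exact sampling

Let $\mu$ be $\pi_\beta^{G_L}$ or $\pi_\beta^{G_L,+}$. A heat bath step can be driven by a uniform pair $U=(v,s)\in V\times[0,1]$: the new spin at $v$ is $1$ exactly when $s\le\mu(\sigma_v=1\mid\sigma_{V\setminus v})$. For fixed $U$ this map preserves the coordinatewise order. Let $U_{-1},U_{-2},\dots$ be independent such pairs, each generated once, when it is first needed.

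> **Algorithm 1** (coupling from the past [PW]). For $t=1,2,\dots$:
>
> 1. Start two chains from $-\mathbf 1$ and $\mathbf 1$ at time $-2^t+1$.
> 2. Run both to time $0$ using $U_{-2^t+1},\dots,U_{-1}$.
> 3. If they agree, return their common state and stop.

**Proposition 9.** *Let $\beta\le\beta_c$, and suppose that (2) holds with $\gamma\ge1$. Then the output of Algorithm 1 has law $\mu$. The expected number of steps, over both chains and all rounds, is at most $24\gamma N\log(6N)$.*

*Proof.* Let $P$ be the transition matrix. Resampling $v$ lowers $D(\nu)$ by $D_v(\nu)$. So convexity of $D$ and (2) give
$$
D(\nu P)\le D(\nu)-\frac1N\sum_vD_v(\nu)\le\Big(1-\frac1{\gamma N}\Big)D(\nu).
$$
We have $\mu(\pm\mathbf 1)\ge2^{-N}e^{-4\beta L}\ge e^{-5N}$, so both chains start with $D\le5N$.

Let $\tau$ be the least $n$ for which the two chains started at time $-n$ agree at time $0$. By monotonicity, if $n\ge\tau$, then every starting state at time $-n$ leads to this same state. Since the two chains are ordered, the probability that they differ at a given vertex is at most the total variation distance of their laws. Pinsker's inequality $\|\nu-\mu\|_{\rm TV}\le\sqrt{D(\nu)/2}$ therefore gives
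$$
\mathbb P(\tau>n)\le\min\big\{1,\ N\sqrt{10N}\,e^{-n/(2\gamma N)}\big\}.
$$
Summing over $n\geq 0$,
$$
\mathbb E\tau\le1+2\gamma N\big(1+\log(N\sqrt{10N})\big)\le3\gamma N\log(6N).
$$
The last round satisfies $2^{t-1}\le\tau$, so the algorithm makes at most $8\tau$ steps.

A third chain, started at time $-n$ from an independent sample of $\mu$, has law $\mu$ at time $0$. It equals the output whenever $\tau\le n$. Letting $n\to\infty$ shows that the output has law $\mu$. ∎

## 7. The random cluster model

For $\omega\subset E$, let $k(\omega)$ be the number of connected components, or *clusters*, of $(V,\omega)$. The random cluster measure is $\phi^G_\beta(\omega)\propto(e^\beta-1)^{|\omega|}2^{k(\omega)}$. Following [ES], give a pair $(\sigma,\omega)$ the weight
$$
(e^\beta-1)^{|\omega|}\;\mathbb 1(\sigma\text{ is constant on each cluster of }\omega).\tag{10}
$$
Summing over $\omega$ gives the zero-field Ising weight, and summing over $\sigma$ gives the weight of $\phi_\beta^G$. Given $\omega$, the clusters carry independent uniform spins. Given $\sigma$, each edge with equal spins belongs to $\omega$ independently with probability $1-e^{-\beta}$. Fixing one spin does not change the law of $\omega$.

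Let $G_L^*$ be the planar dual of $G_L$, and let $\omega^*$ consist of the dual edges that cross no edge of $\omega$.

**Proposition 10.** *If $\omega^*$ has law $\phi^{G_L^*}_{\beta^*}$, then $\omega$ has law $\phi_\beta^{G_L}$.*

*Proof.* The clusters of $\omega^*$ correspond to the faces of $(V,\omega)$. So Euler's formula gives $k(\omega^*)=|\omega|-N+k(\omega)+1$. Also $|\omega^*|=|E|-|\omega|$. By (1),
$$
(e^{\beta^*}-1)^{|\omega^*|}2^{k(\omega^*)}\ \propto\ \Big(\frac2{e^{\beta^*}-1}\Big)^{|\omega|}2^{k(\omega)}=(e^\beta-1)^{|\omega|}2^{k(\omega)}.\qquad∎
$$

We can now also compare the two exponents.

**Proposition 11.** *We have $1-p^+\le(1+\sqrt2)^{-3}$. Consequently $C>2+\log_{3/2}28>C_0$.*

*Proof.* Take a fully wired rectangle with $n+1$ rows and $m\ge3n$ columns, at $\beta_c$. Removing wirings can only lower the probability of an increasing event, by the FKG comparison of boundary conditions [Gr, Chapter 4]. So the probability of no vertical crossing can only grow if we keep just the top and bottom rows wired to each other.

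This leaves $H_{n,m}$ with its terminals identified. The total weight of all $\omega$ is the sum of (10) with terminal spins $(1,1)$. The weight of those $\omega$ without a crossing is the sum of (10) with terminal spins $(1,-1)$. The probability of no crossing is therefore $e^{-2J_{n,m}}$.

Deleting edges from $H_{n,m}$ leaves three copies of $H_{n,n}$ in parallel, and effective couplings in parallel add. By Griffiths' inequality and Proposition 8(b),
$$
e^{-2J_{n,m}}\le e^{-6J_{n,n}}=(1+\sqrt2)^{-3}.
$$
Let $n\to\infty$, and note that $2(1+\sqrt2)^3=14+10\sqrt2>28$. ∎

## 8. Efficient sampling at all temperatures

The dual graph $G_L^*$ consists of $G_{L-1}$ and a vertex $v^*$ for the outer face. Each edge of $\mathbb Z^2$ that leaves $G_{L-1}$ is replaced by an edge to $v^*$.

> **Algorithm 2** ([Ul]). If $\beta\le\beta_c$, return the output of Algorithm 1 for $\pi_\beta^{G_L}$. Otherwise:
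>
> 1. Draw $\sigma^*$ by Algorithm 1 for $\pi_{\beta^*}^{G_{L-1},+}$, and give $v^*$ the spin $1$.
> 2. Form $\omega^*$ by keeping each edge of $G_L^*$ with equal spins independently with probability $1-e^{-\beta^*}$.
> 3. Let $\omega$ be the corresponding configuration on $G_L$.
> 4. Give the clusters of $\omega$ independent uniform spins, and return the result.

**Theorem 12.** *Let $G_L$ be the square lattice with $N=L^2$ vertices, $L\ge2$. The output of Algorithm 2 has exactly the law $\pi_\beta^{G_L}$, and its expected running time is less than*

- *$c_\beta\,N\log N$ for $\beta\ne\beta_c$ and some $c_\beta>0$,*
- *$N^{C_0}\log N$ for $\beta=\beta_c$, where $C_0=2+\log_{3/2}27$.*

*Moreover, $C_0<C$.*

*Proof.* Algorithm 1 is called only with a parameter at most $\beta_c$, so Proposition 9 applies by Theorems 1 and 2. This proves exactness for $\beta\le\beta_c$.

For $\beta>\beta_c$, step 1 produces the zero-field Ising measure on $G_L^*$ at $\beta^*$, conditioned on the spin at $v^*$ being $1$. By (10), $\omega^*$ has law $\phi_{\beta^*}^{G_L^*}$. By Proposition 10, $\omega$ has law $\phi_\beta^{G_L}$. By (10) again, the output has law $\pi_\beta^{G_L}$.

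Steps 2–4 use no steps of the Markov chain, and only $O(N)$ other operations. Since $\log(6N)\le3\log N$ for $N\ge4$, the expected time is at most $72\gamma N\log N$. For $\beta\ne\beta_c$, Theorem 1 at $\beta$ or $\beta^*$ bounds $\gamma$ independently of $L$. For $\beta=\beta_c$, Theorem 2 gives the bound $\frac{72}{80}N^{\kappa+2}\log N$. The last assertion is Proposition 11. ∎

**Remark 13.** The proof of Theorem 2 uses criticality only through Proposition 8(b). Without the numerical constants, it shows that any bound $\varepsilon_m=O(1/m)$ on the gap of the free strip at $\beta_c$ gives (2) with a polynomial $\gamma$, for all fields and all boundary conditions. The argument does not cover the Potts model, because Lemmas 4 and 7 depend on the spins having two values.

## References

[Ab] D. B. Abraham, On the transfer matrix for the two-dimensional Ising model, *Stud. Appl. Math.* 50 (1971).

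[ABBD] O. Abdelghani, R. Bauerschmidt, T. Bodineau, B. Dagallier, The Ding–Song–Sun inequality for a class of even ferromagnets, arXiv:2609.08980.

[ABF] M. Aizenman, D. J. Barsky, R. Fernández, The phase transition in a general class of Ising-type models is sharp, *J. Stat. Phys.* 47 (1987).

[BCS] N. Borgnia, J.-H. Chung, J. Shapiro, Comparing the Lee–Yang gap with the mass gap in the sub-critical planar Ising model, arXiv:2609.25348.

[BD] R. Bauerschmidt, B. Dagallier, Log-Sobolev inequality for near critical Ising models, arXiv:2202.02301.

[Bi] G. Birkhoff, Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.* 85 (1957).

[Ce] F. Cesi, Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields, *Probab. Theory Related Fields* 120 (2001).

[CMT] P. Caputo, G. Menz, P. Tetali, Approximate tensorization of entropy at high temperature, arXiv:1405.0608.

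[CP] P. Caputo, D. Parisi, Block factorization of the relative entropy via spatial mixing, *Comm. Math. Phys.* 388 (2021).

[DF] *Degree-free block factorization of entropy from spectral independence*, preprint, arXiv:2612.46366.

[DHN] H. Duminil-Copin, C. Hongler, P. Nolin, Connection probabilities and RSW-type bounds for the two-dimensional FK Ising model, *Comm. Pure Appl. Math.* 64 (2011).

[DSS] J. Ding, J. Song, R. Sun, A new correlation inequality for Ising models with external fields, *Probab. Theory Related Fields* 186 (2023).

[ES] R. G. Edwards, A. D. Sokal, Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm, *Phys. Rev. D* 38 (1988).

[FV] S. Friedli, Y. Velenik, *Statistical Mechanics of Lattice Systems*, Cambridge University Press, 2017.

[GHT] A. Gautier, M. Hein, F. Tudisco, Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains, arXiv:2002.02447.

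[Gr] G. Grimmett, *The Random-Cluster Model*, Springer, 2006.

[Ho] F.-H. Ho, The Ding–Song–Sun inequality via a maximum principle, arXiv:2609.10528.

[Ka] B. Kaufman, Crystal statistics II. Partition function evaluated by spinor analysis, *Phys. Rev.* 76 (1949).

[KW] H. A. Kramers, G. H. Wannier, Statistics of the two-dimensional ferromagnet I, *Phys. Rev.* 60 (1941).

[LS] E. Lubetzky, A. Sly, Critical Ising on the square lattice mixes in polynomial time, *Comm. Math. Phys.* 313 (2012).

[Ma] F. Martinelli, Lectures on Glauber dynamics for discrete spin models, Lecture Notes in Math. 1717, Springer, 1999.

[MO] F. Martinelli, E. Olivieri, Approach to equilibrium of Glauber dynamics in the one phase region I, *Comm. Math. Phys.* 161 (1994).

[MOS] F. Martinelli, E. Olivieri, R. H. Schonmann, For 2-D lattice spin systems weak mixing implies strong mixing, *Comm. Math. Phys.* 165 (1994).

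[PW] J. G. Propp, D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures Algorithms* 9 (1996).

[Ul] M. Ullrich, Exact sampling for the Ising model at all temperatures, arXiv:1012.3944.
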